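\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[comma]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sv}{\mathrm{svm}}
\newcommand{\md}{\mathrm{md}}

\title{The Support Vector Machine Has the Worst Direction\\ and the Best Intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small In high dimensions, Distance-weighted Discrimination (DWD) is observed to give a better direction than the Support Vector Machine (SVM), while SVM gives a better intercept for imbalanced classes. We prove that both observations reflect extremal properties of SVM among all convex nonincreasing margin losses. Let the dimension grow in proportion to the sample size, in the regime where the data are separable. If the classes differ in one latent variable, with arbitrary distributions, observed in white Gaussian noise, then hard-margin SVM has the largest angle to the Bayes direction of all ridge-regularized margin methods, and it is the only direction with that angle. For imbalanced spherical Gaussian classes it also has the smallest intercept bias of all methods that apply one loss to both classes. The conflict between the two goals is general. For Gaussian classes with any covariance matrix and a randomly oriented mean, and for any norm penalty, the intercept bias of such a method is at least an explicit increasing function of the accuracy of its direction. We find the exact frontier of the trade-off from the SVM point onward, and show that the auxiliary hyperplane of the Distance-weighted SVM crosses it.

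\vspace{0.15in}
\noindent\textit{KEYWORDS}: Data-piling; Distance-weighted discrimination; High-dimensional asymptotics; Imbalanced data; Support Vector Machine.}

\section{Introduction}\label{sec:intro}

A linear classifier $\operatorname{sign}(x^T\omega+\beta)$ consists of a direction $\omega\in\R^d$ and an intercept $\beta\in\R$. Large-margin methods estimate both by minimizing a convex loss. When $d$ is comparable to the sample size $n$, the choice of loss affects the two estimates in opposite ways.

The Support Vector Machine \citep[SVM;][]{CV} projects many training points onto two values. \citet{MTA} called this data-piling, argued that it signals a poor direction, and introduced Distance-weighted Discrimination (DWD) as a remedy. With unequal class sizes, however, the DWD boundary moves far toward the smaller class \citep{Q10}. \citet{QZb} interpolated between the two losses and found in simulations that the intercept improves as the direction deteriorates. \citet{QZa} suggested that the DWD loss cannot do both jobs. Their Distance-weighted Support Vector Machine (DWSVM) gives the jobs to two parallel hyperplanes.

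Three questions arise. Is the DWD direction provably better than the SVM direction? Could a better designed loss give a good direction and a good intercept together? Does a second hyperplane achieve anything that no single loss can?

Much is known about individual losses. \citet{HMN} studied SVM and DWD for fixed $n$ and $d\to\infty$. For proportional $d$ and $n$, the limit of a given convex method solves a system of nonlinear equations \citep{ML,MKLZ,Lou}. \citet{HY} derived such equations by the replica method and compared DWD with SVM by solving them numerically. \citet{ML} and \citet{TPT} studied the \emph{best} loss. Closest to this article, \citet{LZZ} obtained the limiting direction, intercept and training projections of SVM and logistic regression for imbalanced spherical Gaussian classes, and removed the intercept bias by class-specific margins. To our knowledge, earlier work neither identifies the \emph{worst} loss nor bounds the intercept over all losses.

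We answer the three questions in the proportional regime.
\begin{enumerate}
\item In a latent signal model, hard-margin SVM has the worst direction of all margin methods (Theorem \ref{thm:dir}). DWD is strictly better for every value of its tuning parameter.
\item No convex nonincreasing loss that treats the classes alike gives both an accurate direction and an unbiased intercept, whatever the covariance matrix and the norm penalty (Theorem \ref{thm:trade}). For spherical classes SVM has the smallest bias, and our frontier is attained (Theorem \ref{thm:front}).
\item DWSVM can be tuned to lie strictly beyond this frontier. If the knot of its hinge loss may be negative, it approaches the best margin direction and zero bias together (Theorem \ref{thm:two}).
\end{enumerate}

The first two answers have a common cause. Fitting moves each training margin up from its out-of-sample value $r$ by an amount $h(r)$. Convexity and monotonicity of the loss force $h\ge0$ and $-1\le h'\le0$. Data-piling is the case $h'=-1$, and hard-margin SVM has this slope wherever $h>0$. The steepest $h$ makes the weights within a class most unequal, which harms the direction. It also produces the required difference of weights between the classes with the smallest shift, which helps the intercept.

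Section \ref{sec:classical} recalls the methods, and Section \ref{sec:setting} defines the class of competitors and the data models. Section \ref{sec:theory} states the results and Section \ref{sec:conclude} discusses their scope. All proofs are in the appendices.

\section{Classical methods}\label{sec:classical}

\subsection{Classification and loss functions}
The training data are $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i=1,\dots,n$, with $n_\pm$ points in class $\pm1$. Write $u_i=y_ix_i^T\omega$, and let $|\cdot|$ be the Euclidean norm. A \emph{loss} is a proper, lower semicontinuous, convex and nonincreasing function $\ell:\R\to(-\infty,\infty]$. A standard large-margin method minimizes
\begin{equation}\label{eq:erm}
\sum_{i=1}^n\ell(u_i+y_i\beta)
\end{equation}
with a constraint or a convex increasing penalty on a norm $J(\omega)$. The Euclidean norm gives ridge regularization and the $\ell_1$ norm gives the lasso.

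\subsection{SVM, DWD and DWSVM}
For separable data, a \emph{maximal-margin rule} minimizes $J(\omega)$ subject to $u_i+y_i\beta\ge1$ for all $i$. For Euclidean $J$ this is hard-margin SVM, and $\omega_\sv$ denotes its direction scaled to unit length. Soft-margin SVM uses $\ell(u)=(1-u)_+$ and a ridge penalty. DWD minimizes \eqref{eq:erm} over $|\omega|\le1$ with the loss
\[
V_C(u)=\begin{cases}2\sqrt C-Cu,&u\le1/\sqrt C,\\ 1/u,&u>1/\sqrt C.\end{cases}
\]
We write DWSVM as
\begin{equation}\label{eq:dwsvm}
\min_{|\omega|\le1,\ \beta_0,\ \beta}\ \sum_{i=1}^n\Big\{C^{-1}V_C(u_i+y_i\beta_0)+\eta\,(t-u_i-y_i\beta)_+\Big\},
\end{equation}
with $C,\eta,t>0$. In the notation of \citet{QZa}, $C=C_{dwd}$, $t=C_{svm}^{-1/2}$ and $\eta=(1-\alpha)C_{svm}/(\alpha C_{dwd})$. New points are classified with $(\omega,\beta)$, and the auxiliary intercept $\beta_0$ is discarded.

\section{Margin methods in high dimensions}\label{sec:setting}

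\subsection{Margin directions and one-hyperplane rules}
We describe the competitors by their optimality conditions. Call $\omega\ne0$ a \emph{margin direction} for $J$ if there are losses $\ell_+,\ell_-$ and weights $a_1,\dots,a_n$, not all zero, such that
\begin{equation}\label{eq:kkt}
a_i\in-\partial\ell_{y_i}(u_i),\qquad \sum_ia_iy_i=0,\qquad
\omega\in\mathop{\rm argmax}_{J(\omega')\le J(\omega)}\ \sum_ia_iy_ix_i^T\omega'.
\end{equation}
Call $(\omega,\beta)$ a \emph{one-hyperplane rule} if \eqref{eq:kkt} holds with $\ell_y(u)=\ell(u+y\beta)$ for a single loss $\ell$. Both notions are unchanged by positive rescaling of $(\omega,\beta)$. The losses may depend on the data, so every way of choosing the loss or its tuning parameters is covered.

For one-hyperplane rules, \eqref{eq:kkt} is the Karush--Kuhn--Tucker condition of \eqref{eq:erm}. We exclude only zero weights, which occur when the loss is already minimal at every training point. The one-hyperplane rules include maximal-margin rules, soft-margin SVM, DWD, penalized logistic regression and the family of \citet{QZb}. The margin directions further include class-weighted methods, DWSVM, and methods with any number of parallel hyperplanes. For Euclidean $J$ they also include the difference of the class means, for which $\ell_y(u)=-u/n_y$.

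\subsection{Data models}
Throughout, $n\to\infty$, $d/n\to\gamma\in(0,\infty)$, and the proportions $\pi_\pm=n_\pm/n\in(0,1)$ are fixed. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The variables $Y$ and $Z$ are independent, with $\Pr(Y=\pm1)=\pi_\pm$ and $Z\sim N(0,1)$.

\medskip\noindent\textbf{Model A (latent signal).} Here $J$ is Euclidean and
\begin{equation}\label{eq:model}
x_i=Qs_i+\varepsilon_i,\qquad\varepsilon_i\sim N(0,I_d),
\end{equation}
where $Q$ has a fixed number $k$ of orthonormal columns, the first of which is $e$. The latent vector is $s_i=(\xi_i,\nu_i)$. The signal $\xi_i$ has law $P_{y_i}$, where $P_+$ and $P_-$ are arbitrary fixed laws on $\R$ with finite variances, and $P_+$ has the larger mean. The nuisance $\nu_i\in\R^{k-1}$ has a fixed centered law with finite second moment. All $\xi_i,\nu_i,\varepsilon_i$ are independent. The Bayes rule depends on $x$ only through $e^Tx$, so we call $e$ the Bayes direction. The model contains Gaussian classes with a common spiked covariance matrix of which the mean difference is an eigenvector.

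\medskip\noindent\textbf{Model B (arbitrary covariance and penalty).} Here $\pi_+>\pi_-$, $\mu>0$ is fixed, and $e$ is uniform on the unit sphere. Given $e$, the $x_i$ are independent $N(y_i\mu\Sigma^{1/2}e,\Sigma)$. The positive definite matrices $\Sigma$ and the norms $J$ form arbitrary deterministic sequences. For a rule $(\omega,\beta)$ put
\[
\hat\rho=\frac{e^T\Sigma^{1/2}\omega}{|\Sigma^{1/2}\omega|},\qquad\hat b=\frac{\beta}{|\Sigma^{1/2}\omega|}.
\]
Thus $\hat\rho$ is the cosine of the angle to the Bayes direction in the inner product given by $\Sigma$. The average of the two within-class error rates is
\[
\err(\hat\rho,\hat b)=\tfrac12\{\Phi(-\mu\hat\rho-\hat b)+\Phi(-\mu\hat\rho+\hat b)\}.
\]
For $\hat\rho>0$ it increases with $|\hat b|$, so we call $\hat b$ the \emph{intercept bias}. A positive bias pushes the boundary toward the minority class.

\medskip
The \emph{spherical case} is $x_i\sim N(y_i\mu e,I_d)$ with Euclidean $J$. It belongs to Model A, and also to Model B when $\pi_+>\pi_-$.

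\section{Theoretical properties}\label{sec:theory}

\subsection{SVM has the worst direction}
In Model A let $S_1=Y\xi$, where $\xi\sim P_Y$ and $Z$ is independent of $(Y,\xi)$. Define
\[
F(\kappa,\rho,\beta)=\E(\kappa-Y\beta-\rho S_1-Z)_+^2+\gamma\rho^2 .
\]
This function is strictly convex and coercive in $(\rho,\beta)$. Its minimum over $(\rho,\beta)$ is continuous and strictly increasing in $\kappa$, with range $(0,\infty)$. Let $\kappa_\sv$ be the value at which the minimum equals $\gamma$, and let $(\rho_\sv,\beta_\sv)$ be the minimizer there. The separable regime is $\kappa_\sv>0$. Since $F(0,0,0)=1/2$, it includes every $\gamma>1/2$.

\begin{theorem}\label{thm:dir}
In Model A suppose that $\kappa_\sv>0$. Then the data are separable with probability tending to one, and $e^T\omega_\sv\to\rho_\sv>0$ in probability. For every $\epsilon>0$ there is $c>0$ such that, with probability tending to one, all unit margin directions $\omega$ with $|\omega-\omega_\sv|\ge\epsilon$ satisfy
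\[
e^T\omega\ \ge\ e^T\omega_\sv+c .
\]
In particular, $\inf_\omega e^T\omega=e^T\omega_\sv-o_P(1)$, the infimum being over all unit margin directions.
\end{theorem}

The conclusion concerns more than angles. The proof shows that the score $\omega^Tx$ of a new observation is asymptotically distributed as $\rho\xi+Z$ with $\rho=e^T\omega$. Multiplying it by $\rho_\sv/\rho$ and adding independent $N(0,1-\rho_\sv^2/\rho^2)$ noise gives the law of the SVM score. So, in the limit, the SVM score is distributed as a noisier version of the score of every other margin method.

\begin{corollary}\label{cor:dwd}
Under the conditions of Theorem \ref{thm:dir}, there is $c>0$ such that, with probability tending to one, the DWD direction satisfies $e^T\omega\ge e^T\omega_\sv+c$ for all $C>0$ simultaneously. The same inequality holds for DWSVM with any fixed $C,\eta,t$, for some $c>0$ depending on them.
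\end{corollary}

In the spherical case the other extreme is the mean difference, whose limiting cosine is
\[
\rho_\md=\Big(1+\frac{\gamma}{4\pi_+\pi_-\mu^2}\Big)^{-1/2}.
\]
\citet{QZa} judged a direction by how Gaussian its projection plot looks. Part (i) below makes this diagnostic exact. For unit $\omega$, let $W_y(\omega)$ be the 2-Wasserstein distance from $N(0,1)$ to the centered empirical law of $\{x_i^T\omega:y_i=y\}$.

\begin{corollary}\label{cor:sph}
Consider the spherical case with $\kappa_\sv>0$.
\begin{enumerate}[label=(\roman*)]
\item Uniformly over unit margin directions,
\[
(e^T\omega)^2=\rho_\md^2\Big\{1-\gamma^{-1}\sum_y\pi_yW_y(\omega)^2\Big\}+o_P(1).
\]
\item The supremum of $e^T\omega$ over all tunings of DWD tends to $\rho_\md$ in probability. If $\pi_+\ne\pi_-$, there is $c>0$ such that, with probability tending to one, the unit direction of every soft-margin SVM has $e^T\omega\le\rho_\md-c$.
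\end{enumerate}
\end{corollary}

Thus with imbalanced classes no tuning of SVM recovers the best DWD direction. \citet{CM} described the related finite-sample geometry of strongly regularized SVM.

\subsection{SVM has the best intercept}
Let $\Psi(c)=\E(c-Z)_+=\phi(c)+c\Phi(c)$. Put $B(\rho)=0$ for $\rho\le0$ and
\[
B(\rho)=\frac12\Big\{\Psi^{-1}\Big(\frac{\gamma\rho}{2\mu\pi_-}\Big)-\Psi^{-1}\Big(\frac{\gamma\rho}{2\mu\pi_+}\Big)\Big\},\qquad\rho>0 .
\]
Let $\Hc$ be the set of nonnegative, nonincreasing, 1-Lipschitz functions on $\R$. For $b\ge0$ define the \emph{frontier} by the convex program
\begin{equation}\label{eq:front}
\rho^*(b)=\max\Big\{\frac\mu\gamma\E H:\ H=h(Z+Yb),\ h\in\Hc,\ \E YH=0,\ \E H^2+\frac{\mu^2}{\gamma}(\E H)^2\le\gamma\Big\}.
\end{equation}
Neither $B$ nor $\rho^*$ depends on $\Sigma$ or $J$.

\begin{theorem}\label{thm:trade}
In Model B, the function $B$ is continuous and strictly increasing on $[0,\infty)$, and $\rho^*$ is nondecreasing with $\rho^*(b)<\rho_\md$ for all $b$. Fix $\epsilon>0$ and $b\ge0$. With probability tending to one, all one-hyperplane rules have the following properties.
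\begin{enumerate}[label=(\roman*)]
\item $|\hat b|\ge B(\hat\rho)-\epsilon$, and $\hat b>0$ if $\hat\rho\ge\epsilon$.
\item If the rule is a maximal-margin rule, then $|\hat b-B(\hat\rho)|\le\epsilon$.
\item If $|\hat b|\le b$, then $\hat\rho\le\rho^*(b)+\epsilon$.
\item $\err(\hat\rho,\hat b)\ge\err^*-\epsilon$, where $\err^*=\inf_{b'\ge0}\err(\rho^*(b'),b')>\Phi(-\mu\rho_\md)$.
\end{enumerate}
\end{theorem}

By (i) and (ii), any loss that improves on the maximal-margin direction has a larger intercept bias. This holds for every covariance matrix and every norm. In the spherical case, the relation in (ii) is contained in the SVM equations of \citet{LZZ}. The point here is that the same curve bounds all other losses.

\begin{theorem}\label{thm:front}
Consider the spherical case with $\pi_+>\pi_-$ and $\kappa_\sv>0$.
\begin{enumerate}[label=(\roman*)]
\item The bias of hard-margin SVM tends to $\beta_\sv=B(\rho_\sv)$ in probability. For every $\epsilon>0$ there is $c>0$ such that, with probability tending to one, all one-hyperplane rules with $|\omega|=1$ have $\hat b\ge\beta_\sv-\epsilon$, and those with $|\omega-\omega_\sv|\ge\epsilon$ have $\hat b\ge\beta_\sv+c$.
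\item For each $b\ge\beta_\sv$ there is a convex program whose solution is, with probability tending to one, a one-hyperplane rule, and for which $(\hat\rho,\hat b)\to(\rho^*(b),b)$ in probability.
\end{enumerate}
\end{theorem}

The program in (ii) maximizes a weighted sum of the ordered margins, with deterministic weights. Hence $\{(\rho^*(b),b):b\ge\beta_\sv\}$ is the exact frontier. It starts at SVM and never reaches $\rho_\md$.

\subsection{The auxiliary hyperplane crosses the frontier}
We now allow any real knot $t$ in \eqref{eq:dwsvm}. The criterion remains convex and symmetric in the two labels.

\begin{theorem}\label{thm:two}
Under the conditions of Theorem \ref{thm:front}, put $\Lambda=\log(\pi_+/\pi_-)$. There is $M$, depending only on $\gamma,\mu,\pi_+$, such that for any fixed $C,\eta\in(0,1]$ and $t\in\R$, the solutions of \eqref{eq:dwsvm} satisfy
\[
\hat\rho\ge\rho_\md-M(C+\eta^2)-o_P(1),\qquad|\hat b|\le M+\Lambda\frac{\Phi(t)}{\phi(t)}+o_P(1).
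\]
Moreover, there is $t_0(C)<0$ such that $|\hat b|\le M\eta+\Lambda/|t|+o_P(1)$ whenever $t\le t_0(C)$.
\end{theorem}

Fix $t>0$ and let $C$ and $\eta$ be small. The bias of DWSVM stays bounded while $\hat\rho$ approaches $\rho_\md$. By Theorem \ref{thm:trade}(iii), no one-hyperplane rule can do this. With a sufficiently negative knot, the error comes arbitrarily close to $\Phi(-\mu\rho_\md)$. By Theorem \ref{thm:trade}(iv), it is then strictly below the error of every one-hyperplane rule.

\section{Conclusion}\label{sec:conclude}

The contrast between SVM and DWD does not depend on the particular form of the DWD loss. Hard-margin SVM is an endpoint of the whole class of convex margin methods. For imbalanced spherical classes, every change of loss that moves the direction improves it and worsens the intercept. An auxiliary hyperplane therefore does something that no redesign of a common loss can do.

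The results have limits. Theorem \ref{thm:dir} makes no claim when a covariance spike is oblique to the mean difference. In that situation the mean difference is drawn toward the spike, and we do not expect SVM to be the worst. Class-specific losses and explicit bias corrections are not one-hyperplane rules, and they offer other ways around Theorem \ref{thm:trade}. A very negative knot in Theorem \ref{thm:two} uses the far tails of the projected data, so it needs large samples. Non-Gaussian noise, vanishing $\pi_-$ and multiclass problems are not treated here.

\section*{Appendices}

\subsection*{Notation and preliminary lemmas}
Both models reduce to \eqref{eq:model} with $Q$ a uniformly random frame, independent of the $s_i$ and $\varepsilon_i$. In Model A this follows from rotation invariance. In Model B, replace $x$ by $\Sigma^{-1/2}x$, $\omega$ by $\Sigma^{1/2}\omega$ and $J$ by $J(\Sigma^{-1/2}\,\cdot\,)$; then $k=1$ and $s_i=y_i\mu$. We scale every rule so that $|\omega|=1$, and put $v=Q^T\omega$. In Model B, $\hat\rho=v$ and $\hat b=\beta$.

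Write $\E_n$ for the average over $i$, and $\|a\|_n^2=\E_na^2$. Given $Y=y$, let $S\in\R^k$ have the law of $ys_i$ in class $y$, and let $Z$ be independent of $(Y,S)$. We write $\|\cdot\|$ for the $L^2$ norm, and a subscript $y$ for conditioning on $Y=y$.

A \emph{copy} of $a\in\R^n$ is a variable $\tilde a=a_I$, where $I$ is uniform on $\{1,\dots,n\}$ and is coupled with $(Y,S,Z)$ in any way such that $y_I=Y$. Expectations involving copies hold the data fixed. Copies from different couplings can be placed on one space by making them conditionally independent given $(Y,S,Z)$.

We use the inequality of \citet{Gor} in the following form \citep{TOH,MM}. Let the matrix $G$ and the vectors $g_1,g_2$ have independent standard normal entries. Let $(w,w')$ and $p$ range over compact sets, and let $\psi$ be continuous. Then for all $c\in\R$,
\begin{multline}\label{eq:gordon}
\Pr\Big\{\min_{w,w'}\max_p\,[p^TGw+\psi(w,w',p)]<c\Big\}\\
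\le2\,\Pr\Big\{\min_{w,w'}\max_p\,[\,|w|g_1^Tp+|p|g_2^Tw+\psi(w,w',p)]\le c\Big\}.
\end{multline}
No convexity is required.

For a nonempty compact subset $K$ of the unit sphere, let $m(K)=\E\max_{\omega\in K}\omega^T\theta\in[0,1]$, with $\theta$ uniform on the sphere. Put $K_r=\{\omega:|\omega|=1,\ J(\omega)\le r\}$. Part (i) of the next lemma adapts the Wasserstein bound of \citet{MZ}.

\begin{lemma}\label{lem:bounds}
There are $\delta_n\to0$ and events $\Ec_n$ with $\Pr(\Ec_n)\to1$ on which the following hold for every nonempty $K=K_r$, with $m=m(K)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\omega\in K$, the vector $(u_i)$ has a copy $\tilde u=v^TS+Z+D$ with $\gamma|v|^2+\|D\|^2\le\gamma m^2+\delta_n$.
\item Every $a\in\R^n$ has a copy $\tilde a$ with
\[
\max_{\omega\in K}\E_n[a\,yx^T\omega]\ge\E\tilde aZ+m\big(|\E\tilde aS|^2+\gamma\|\tilde a\|^2\big)^{1/2}-\delta_n\|\tilde a\|.
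\]
\end{enumerate}
\end{lemma}

\begin{proof}
First fix one deterministic compact $K$ for each $n$. Let $z\sim N(0,I_n)$ and $g\sim N(0,I_d)$ be independent of each other and of the data. We use two facts.

(F1) Empirical laws with finite second moments converge in the 2-Wasserstein distance. So there is a coupling with $y_I=Y$ under which $(y_Is_I,z_I)$ is within $o_P(1)$ of $(S,Z)$ in $L^2$.

(F2) Uniformly over $(p,q)$ in bounded subsets of $\R^k\times\R$,
\[
\max_{\omega\in K}\omega^T(Qp+qg/\sqrt n)=m(|p|^2+\gamma q^2)^{1/2}+o_P(1).
\]
Indeed, $(Q,g/\sqrt d)$ is within $o_P(1)$ of a uniformly random $(k+1)$-frame, and the support function of $K$ is 1-Lipschitz. Concentration on the sphere gives (F2) at each $(p,q)$, and a finite net gives uniformity. Optimizing over $(p,q)$ yields, uniformly in $\omega\in K$,
\begin{equation}\label{eq:ball}
\gamma|v|^2+(g^T\omega)^2/n\le\gamma m^2+o_P(1).
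\end{equation}
We apply \eqref{eq:gordon} conditionally on $Q$ and the $s_i$, to the matrix with rows $y_i\varepsilon_i^T$ or to its transpose.

(i) For $u\in\R^n$, let $T(\omega,u)$ be the infimum of $\|\tilde u-v^TS-Z\|$ over copies of $u$. It is continuous, and 1-Lipschitz in $u$ for $\|\cdot\|_n$. Put $\sigma(\omega)=\{\gamma(m^2-|v|^2)_+\}^{1/2}$ and consider
\[
\min_{\omega\in K,\ \|u\|_n\le M_0}\ \max_{\|a\|_n=1}\big\{\E_n[a(yx^T\omega-u)]-T(\omega,u)+\sigma(\omega)\big\}.
\]
Put $u_i'=y_is_i^Tv+z_i$. After the maximization over $a$, the comparison objective in \eqref{eq:gordon} is
\[
\|u'-u\|_n-T(\omega,u)+g^T\omega/\sqrt n+\sigma(\omega)\ \ge\ -T(\omega,u')-o_P(1)\ \ge\ -o_P(1),
\]
uniformly, by \eqref{eq:ball} and (F1). Hence the original min--max is at least $-o_P(1)$. Choose $M_0$ so that the data matrix has operator norm at most $M_0\sqrt n$ with probability tending to one. Taking $u_i=y_ix_i^T\omega$ gives $T(\omega,u)\le\sigma(\omega)+o_P(1)$ uniformly. Also $|v|\le m+o_P(1)$ by \eqref{eq:ball}. This proves (i) for $K$.

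(ii) Let $\psi(a)$ be the infimum of $\E\tilde aZ+m(|\E\tilde aS|^2+\gamma\|\tilde a\|^2)^{1/2}$ over copies of $a$. It is Lipschitz and positively homogeneous. Apply \eqref{eq:gordon} to $\min_{\|a\|_n=1}\max_{\omega\in K}\{\E_n[a\,yx^T\omega]-\psi(a)\}$. The comparison objective is
\[
\E_n[az]+\max_{\omega\in K}\omega^T\big(Q\,\E_n[a\,ys]+g/\sqrt n\big)-\psi(a).
\]
By (F2) and (F1) it is at least $-o_P(1)$, uniformly in $a$. This proves (ii) for $K$.

Finally, fix $\epsilon>0$ and group the nested sets $K_r$ according to the interval $[j\epsilon,(j+1)\epsilon)$ that contains $m(K_r)$. For each group, the intersection and the closure of the union have $m\in[j\epsilon,(j+1)\epsilon]$, by compactness and monotone convergence. Apply (ii) to these finitely many intersections and (i) to the closed unions. This covers all $r$ with an extra error $O(\epsilon)$. Let $\epsilon\to0$ slowly.
\end{proof}

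The next lemma gives the limiting equations. For a fixed loss, equations of this type are known \citep{ML,MKLZ,LZZ}. We include a proof because we need data-dependent losses and general norms. For a loss $\ell$, let
\[
h_\ell(r)=\mathop{\rm argmin}_u\{\ell(u)+(u-r)^2/2\}-r .
\]
Then $h_\ell(r)\in-\partial\ell(r+h_\ell(r))$. Since proximal maps on $\R$ are nondecreasing and 1-Lipschitz, $h_\ell\in\Hc$. Optimizing over proximal maps in place of losses goes back to \citet{BBEY}.

\begin{lemma}\label{lem:limit}
Along any sequence $n\to\infty$, take realizations in $\Ec_n$ and unit margin directions $\omega_n$. The losses and weights can be multiplied by positive constants so that $\|a\|_n\le\sqrt\gamma$ and, along a subsequence, $Q^T\omega_n\to v$ and $h_{\ell_y}\to h_y\in\Hc$ locally uniformly. With $R=v^TS+Z$ and $H=h_Y(R)$,
\begin{equation}\label{eq:sys}
\E YH=0,\qquad\E HS=\gamma v,\qquad\E H^2+\gamma|v|^2=\gamma m^2
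\end{equation}
for some $m\in[0,1]$, and $m=1$ if $J$ is Euclidean. Within each class, the empirical laws of the $u_i$ and of the $a_i$ converge in the 2-Wasserstein distance to the laws of $R+H$ and of $H$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:bounds} with $K=K_{J(\omega_n)}$, and write $v_n=Q^T\omega_n$ and $m_n=m(K)$. The set $K$ is symmetric, so $m_n>0$. For Euclidean $J$ it is the whole sphere, so $m_n=1$. Scale the weights and losses so that
\begin{equation}\label{eq:norm}
|\E\tilde aS|^2+\gamma\|\tilde a\|^2=\gamma^2m_n^2 .
\end{equation}
By \eqref{eq:kkt}, the maximum in Lemma \ref{lem:bounds}(ii) equals $\E_n[au]$. Completing squares and using Lemma \ref{lem:bounds}(i),
\begin{align}
\E\tilde a\tilde u-\E_n[au]&\le v_n^T\E\tilde aS+\E\tilde aD-\gamma m_n^2+\sqrt\gamma\,\delta_n\notag\\
&\le-\tfrac12\|D-\tilde a\|^2-\tfrac1{2\gamma}|\gamma v_n-\E\tilde aS|^2+(\tfrac12+\sqrt\gamma)\delta_n .\label{eq:upper}
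\end{align}

We bound the same quantity from below by a Fenchel--Young inequality with remainder, as in \citet{Car}. Let $\ell^*_y$ be the convex conjugate. By \eqref{eq:kkt}, $\ell_{y_i}(u_i)+\ell_{y_i}^*(-a_i)=-a_iu_i$, so
\[
\E\tilde a\tilde u-\E_n[au]=\E\{\ell_Y(\tilde u)+\ell_Y^*(-\tilde a)+\tilde a\tilde u\}.
\]
Put $R_n=v_n^TS+Z$, $H_n=h_{\ell_Y}(R_n)$ and $U_n=R_n+H_n$. Then
\[
\ell_Y(\tilde u)\ge\ell_Y(U_n)-H_n(\tilde u-U_n),\qquad\ell_Y^*(-\tilde a)\ge-\tilde aU_n-\ell_Y(U_n).
\]
As $\tilde u-U_n=D-H_n$, it follows that
\[
\E\tilde a\tilde u-\E_n[au]\ge\E(\tilde a-H_n)(D-H_n)=\tfrac12\big(\|\tilde a-H_n\|^2+\|D-H_n\|^2-\|D-\tilde a\|^2\big).
\]
Together with \eqref{eq:upper}, this gives
\begin{equation}\label{eq:key}
\|\tilde a-H_n\|^2+\|D-H_n\|^2+\gamma^{-1}|\gamma v_n-\E\tilde aS|^2\le(1+2\sqrt\gamma)\delta_n .
\end{equation}
In particular $\|H_n\|$ is bounded, and hence so is $h_{\ell_y}(0)$. By the Arzel\`a--Ascoli theorem, $(v_n,m_n,h_{\ell_+},h_{\ell_-})$ converges along a subsequence. By dominated convergence, $H_n\to H$ in $L^2$. All claims now follow from \eqref{eq:key}, \eqref{eq:norm} and $\E Y\tilde a=0$.
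\end{proof}

We call $(v,H)$ a \emph{limit} of the sequence. To prove a statement for all rules with probability tending to one, it suffices to exclude every limit of a sequence of counterexamples in $\Ec_n$.

A \emph{hinge} is a function $r\mapsto(c-r)_+$ with $c\in\R$. Its extremal role comes from the following instance of the cut criterion of \citet{KN}.

\begin{lemma}\label{lem:cross}
Let $R$ have full support and finite variance. Let $h\in\Hc$, and let $h^\circ$ be a hinge with $\E h^\circ(R)\le\E h(R)$. For every nondecreasing $f$ with $\E f(R)^2<\infty$,
\[
\frac{\E h^\circ(R)f(R)}{\E h^\circ(R)}\le\frac{\E h(R)f(R)}{\E h(R)} .
\]
If the two means are equal, then also $\E h^\circ(R)^2-\E h(R)^2\ge\E\{h(R)-h^\circ(R)\}^2$.
\end{lemma}

\begin{proof}
Let $\vartheta=\E h^\circ(R)/\E h(R)\le1$ and $\Delta=\vartheta h-h^\circ$. This function is nondecreasing on $(-\infty,c]$ and nonnegative on $[c,\infty)$, and $\E\Delta(R)=0$. So there is $r_0$ with $\Delta\le0$ to its left and $\Delta\ge0$ to its right. Hence $\E\Delta(R)f(R)=\E\Delta(R)\{f(R)-f(r_0)\}\ge0$. When $\vartheta=1$, use $(h^\circ)^2-h^2=\Delta^2-2\Delta h$ and take $f=-h$.
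\end{proof}

\subsection*{Proof of Theorem \ref{thm:dir}}
Put $H_\sv=(\kappa_\sv-Y\beta_\sv-\rho_\sv S_1-Z)_+$, so that $\|H_\sv\|^2=\gamma(1-\rho_\sv^2)$.

\emph{Step 1: separability.} Define $H'$ like $H_\sv$, with $\kappa_\sv/2$ in place of $\kappa_\sv$. Then $\|H'\|\le\|H_\sv\|-\delta_n$ for large $n$. Let $a\ge0$ satisfy $\E_n[ay]=0$. Lemma \ref{lem:bounds}(ii) and the Cauchy--Schwarz inequality give
\[
|\E_n[a\,yx]|\ge\E\tilde a(Z+\rho_\sv S_1)+(\|H_\sv\|-\delta_n)\|\tilde a\|
\ge\E\tilde a(Z+\rho_\sv S_1+H')\ge\tfrac12\kappa_\sv\E_na .
\]
So the convex hulls of the two classes are disjoint. This also shows that a method constrained by $|\omega|\le1$ has $|\omega|=1$ whenever its weights are nonzero.

\emph{Step 2: every limit has $v=(\rho,0)$ with $\rho>0$.} Let $(v,H)$ solve \eqref{eq:sys} with $m=1$. Write $v=(\rho,v')$ and $S=(S_1,S')$. Given $(Y,S_1,Z)$, the vector $S'$ is centered. Since $h_Y$ is nonincreasing,
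\[
\gamma|v'|^2=\E\big[\{h_Y(R)-h_Y(R-v'^TS')\}\,v'^TS'\big]\le0 .
\]
Thus $v'=0$. Let $A=\pi_+\E_+H=\pi_-\E_-H$. It is positive, because $H=0$ contradicts \eqref{eq:sys}. Now
\[
\gamma\rho=A(\E_+S_1+\E_-S_1)+\sum_y\pi_y\Cov_y(H,S_1).
\]
The first term is positive, since $P_+$ has the larger mean. If $\rho\le0$, then $H$ is nondecreasing in $S_1$ given $(Y,Z)$, so the covariances are nonnegative. This is a contradiction, and so $\rho>0$.

\emph{Step 3: the limit of SVM.} For SVM with margin $\kappa_n$ and intercept $\beta_n$, we have $h_{\ell_y}(r)=(\kappa_n-y\beta_n-r)_+$. Since $A>0$, both limit functions are hinges, say $(\kappa-y\beta-r)_+$. Then \eqref{eq:sys} says that $\partial_\beta F=\partial_\rho F=0$ and $F=\gamma$ at $(\kappa,\rho,\beta)$. Hence $(\kappa_n,e^T\omega_\sv,\beta_n)\to(\kappa_\sv,\rho_\sv,\beta_\sv)$.

\emph{Step 4: every limit has $\rho\ge\rho_\sv$, with equality only if $H=H_\sv$.} For $A'>0$, consider in each class the hinge of $R$ with mean $A'/\pi_y$. The overall second moment of this pair increases continuously from zero with $A'$. By Lemma \ref{lem:cross}, it is at least $\E H^2$ at $A'=A$. So there are $A^\circ\in(0,A]$ and $H^\circ=(\kappa^\circ-Y\beta^\circ-R)_+$ with
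\[
\pi_+\E_+H^\circ=\pi_-\E_-H^\circ=A^\circ,\qquad\E(H^\circ)^2=\E H^2 .
\]
The function $f_y(r)=\E_y(S_1\mid R=r)$ is nondecreasing, as its derivative is $\rho\Var_y(S_1\mid R=r)$. Apply Lemma \ref{lem:cross} with $f_y$ in each class and add the results:
\begin{equation}\label{eq:signal}
\E H^\circ S_1\le\frac{A^\circ}{A}\,\E HS_1=\frac{A^\circ}{A}\,\gamma\rho\le\gamma\rho .
\end{equation}
At $(\kappa^\circ,\rho,\beta^\circ)$ we therefore have $F=\gamma$, $\partial_\beta F=0$ and $\partial_\rho F\ge0$. The first of these implies $\kappa^\circ\le\kappa_\sv$. If $\rho\le\rho_\sv$, convexity gives
\[
\gamma=F(\kappa^\circ,\rho,\beta^\circ)\le F(\kappa^\circ,\rho_\sv,\beta_\sv)\le F(\kappa_\sv,\rho_\sv,\beta_\sv)=\gamma .
\]
Strict convexity in $(\rho,\beta)$ and strict monotonicity in $\kappa$ force $(\kappa^\circ,\rho,\beta^\circ)=(\kappa_\sv,\rho_\sv,\beta_\sv)$. Then $\partial_\rho F=0$, so $A^\circ=A$ by \eqref{eq:signal}. The second part of Lemma \ref{lem:cross} now gives $H=H^\circ=H_\sv$.

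\emph{Step 5: uniqueness of the direction.} If the theorem fails, there are realizations in $\Ec_n$ and unit margin directions with $|\omega_n-\omega_\sv|\ge\epsilon$ and $\limsup e^T\omega_n\le\rho_\sv$. By Step 4 their limit is $H_\sv$. Since $R+H_\sv+Y\beta_\sv\ge\kappa_\sv$, their margins satisfy $\|(\kappa_\sv-u-y\beta_\sv)_+\|_n\to0$.

Let $a$ be the SVM weights, scaled as in Lemma \ref{lem:limit}. Then $\|a\|_n\le\sqrt\gamma$ and $\E_na\to\E H_\sv>0$. By \eqref{eq:kkt}, $\E_n[a\,yx]=\kappa_n(\E_na)\,\omega_\sv$. Therefore
\[
\kappa_n(\E_na)\,\omega_\sv^T\omega_n=\E_n[a(u+y\beta_\sv)]\ge\kappa_\sv\E_na-o(1).
\]
So $\omega_\sv^T\omega_n\to1$, a contradiction.\hfill$\square$

\subsection*{Proof of Corollaries \ref{cor:dwd} and \ref{cor:sph}}
For Corollary \ref{cor:dwd}, by Step 4 it suffices to exclude the limit $H_\sv$.

Suppose that DWD solutions with parameters $C_n$ and intercepts $\beta_n$ have this limit. Along a subsequence, one class $y$ has $y(\beta_n-\beta_\sv)\ge0$. In that class, all but $o(n)$ points have $u_i+y\beta_n\ge\kappa_\sv/2$. On $[\kappa_\sv/2,\infty)$ the function $\log(-V_C')$ is $(4/\kappa_\sv)$-Lipschitz for every $C$, and $\|u\|_n$ is bounded. After any fixed positive fraction of the class is suitably discarded, the ratios of the remaining weights are therefore bounded. The limiting law of the weights cannot then charge both $\{0\}$ and $(0,\infty)$. The law of $H_\sv$ does, a contradiction.

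For DWSVM with fixed parameters, the unscaled weights are at most $1+\eta$. In a class with $y\beta_0\le0$ they are at least $\min\{1,1/(Cu_i^2)\}$, so their mean is bounded away from zero. The scaling factors in Lemma \ref{lem:limit} are thus bounded, and every limit $H$ is a bounded variable. But $H_\sv$ is unbounded.

Now let $S=\mu$. Then \eqref{eq:sys} gives
\begin{equation}\label{eq:var}
\E_yH=\frac{\gamma\rho}{2\mu\pi_y},\qquad\sum_y\pi_y\Var_yH=\gamma\Big(m^2-\frac{\rho^2}{\rho_\md^2}\Big).
\end{equation}
In each class $R+H$ is a nondecreasing function of $Z$. The squared Wasserstein distance of its centered law from $N(0,1)$ is therefore $\Var_yH$. With $m=1$ this proves Corollary \ref{cor:sph}(i). It also shows that $\rho\le\rho_\md$, with equality exactly when $h_+$ and $h_-$ are constant, as they are for the mean difference.

The function $\log(-V_C')$ is $2\sqrt C$-Lipschitz on $\R$. For fixed data and $C\to0$, the DWD weights thus become uniform within each class, and the direction tends to the mean difference. This proves the first claim of (ii).

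For soft-margin SVM, $h_{\ell_y}(r)=\min\{\bar h_n,(c_{n,y}-r)_+\}$, with the same cap $\bar h_n$ in both classes. Such functions converge locally uniformly to a positive constant only if $\bar h_n$ converges to that constant. By \eqref{eq:var}, a limit with $\rho=\rho_\md$ would then require $\pi_+=\pi_-$.\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:trade}}
\emph{The function $B$.} Let $c_y=\Psi^{-1}\{\gamma\rho/(2\mu\pi_y)\}$, so that $c_->c_+$. The ratio $\Psi(c)/\Phi(c)=\int_0^\infty\Phi(c-s)/\Phi(c)\,ds$ is strictly increasing, by strict log-concavity of $\Phi$, and tends to zero as $c\to-\infty$. Hence
\[
2\rho B'(\rho)=\frac{\Psi(c_-)}{\Phi(c_-)}-\frac{\Psi(c_+)}{\Phi(c_+)}>0 .
\]
The identity $\int_{c_+}^{c_-}\Phi/\Psi=\log(\pi_+/\pi_-)$ gives $B(0+)=0$. Also $B(\infty)=\infty$, since $\Psi'\le1$.

\emph{The basic inequality.} Let $b\ge0$, and let $H=h(Z+Yb)$ with $0\ne h\in\Hc$ and $\E YH=0$. Put $\rho=\mu\E H/\gamma$. We claim that
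\begin{equation}\label{eq:basic}
b\ge B(\rho),\quad\text{with equality if $h$ is a hinge.}
\end{equation}
Define $c(s)$ by $\Psi(c(s))=\E h(Z+s)$. Lemma \ref{lem:cross} with $f(z)=z$ gives
\[
\Phi(c(s))\,c'(s)=\E Zh(Z+s)\ge\E Z(c(s)-Z)_+=-\Phi(c(s)).
\]
So $c'\ge-1$, with equality for a hinge. Since $\E YH=0$, we have $c(b)=c_+$ and $c(-b)=c_-$. This proves \eqref{eq:basic}.

\emph{The function $\rho^*$.} The maximum in \eqref{eq:front} is attained, by the Arzel\`a--Ascoli theorem. Let $b'>b$ and $\vartheta=b/b'$. If $h$ is feasible at $b$, put $\tilde h(x)=\E h(\vartheta x+\sqrt{1-\vartheta^2}\,Z)$, which lies in $\Hc$. Then $\tilde h(Z+Yb')$ has the same class means as $h(Z+Yb)$, and by Jensen's inequality no larger second moment. So $\rho^*$ is nondecreasing. By the computation in \eqref{eq:var}, a feasible $h$ with value at least $\rho_\md$ would be a positive constant. This contradicts $\E YH=0$.

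\emph{Proof of (i), (iii) and (iv).} Take a limit $(\rho,H)$ of one-hyperplane rules with intercepts $\beta_n$. Then $\rho=\mu\E H/\gamma\ge0$. If $\rho=0$, the error tends to $1/2$ and there is nothing to prove. Let $\rho>0$. We have $h_{\ell_y}(r)=h_\ell(r+y\beta_n)$. If $\beta_n\le0$ infinitely often, then $h_+\ge h_-$ and so $\E_+H\ge\E_-H$, contrary to \eqref{eq:var}. If $\beta_n\to\infty$, the error again tends to $1/2$ and the claims are trivial.

Otherwise $\beta_n\to b'\in[0,\infty)$ along a subsequence, and $H=h(Z+Yb')$ with $h(x)=h_+(x+\rho\mu-b')$. By \eqref{eq:basic}, $b'\ge B(\rho)$. Since $m\le1$, the function $h$ is feasible in \eqref{eq:front} at $b'$, so $\rho\le\rho^*(b')$. This gives (i), (iii) and the first inequality in (iv).

By \eqref{eq:basic}, $\rho^*(b')\to0$ as $b'\to0$, so $\err(\rho^*(b'),b')\to1/2$. For $b'\ge b_0>0$ we have $\err(\rho^*(b'),b')\ge\err(\rho_\md,b_0)>\Phi(-\mu\rho_\md)$. Hence $\err^*>\Phi(-\mu\rho_\md)$.

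\emph{Proof of (ii).} For a maximal-margin rule, $h_{\ell_y}(r)=(\kappa_n-y\beta_n-r)_+$ with $\kappa_n>0$. One of the two knots is positive, so the limit $H$ is not zero. As $\E YH=0$, both $h_y$ are hinges and both knots converge. The equality case of \eqref{eq:basic} applies.\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:front}}
Part (i) follows from Theorem \ref{thm:dir}, Step 3 of its proof, Theorem \ref{thm:trade}(i)--(ii) and the strict monotonicity of $B$. We prove (ii).

\emph{A maximizer with active constraint.} Choose $\rho^\circ\ge\rho_\sv$ with $B(\rho^\circ)=b$, and let $c_\pm$ correspond to $\rho^\circ$ as above. The hinge $h^\circ$ with knot $(c_++c_-)/2$ satisfies $\E Yh^\circ(Z+Yb)=0$ and has value $\rho^\circ$. By \eqref{eq:basic}, $\rho^\circ\ge\rho^*(b)$. The left side of the last constraint in \eqref{eq:front} is at least $\gamma$ at $h^\circ$, because it increases with $\rho^\circ$ and equals $\gamma$ at $\rho_\sv$.

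Moving from any maximizer toward $h^\circ$ does not decrease the value. So some maximizer $h$ makes that constraint an equality. With $\rho=\rho^*(b)$ and $H=h(Z+Yb)$,
\[
\E YH=0,\qquad\mu\E H=\gamma\rho,\qquad\E H^2=\gamma(1-\rho^2).
\]
In particular $h$ is not constant. Put $U^*=\rho\mu+Z+Yb+H$.

\emph{The program.} Let $H^\downarrow$ be the nonincreasing rearrangement of $H$ on $(0,1)$. For a variable $X$ with quantile function $X^\uparrow$, define $L(X)=\int_0^1H^\downarrow X^\uparrow$. The functional $L$ is concave, positively homogeneous and $\|H\|$-Lipschitz in $L^2$. By the rearrangement inequality, $L(X)\le\E HX$. Equality holds exactly when $H$ and $X$ are oppositely ordered, meaning that no point in the support of $(H,X)$ exceeds another in both coordinates. For a vector, define $L$ through its empirical law. It is then the sum of the increasingly ordered entries with weights $p_j/n$, where $p_j$ is the average of $H^\downarrow$ on $((j-1)/n,j/n)$. The program is
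\[
\max_{|\omega|\le1,\ \beta}\ L\big((u_i+y_i\beta)_{i\le n}\big).
\]

In the two classes $H$ has the same nondegenerate support, so $L(\pm Y)<\pm\E HY=0$. Since $\|u\|_n$ is bounded on $\Ec_n$, maximizers exist and $\beta$ is bounded. At a maximizer there is a supergradient $a$, in the convex hull of the permutations of $(p_j)$, with the following properties: $\E_n[ay]=0$; $\E_n[au]=L(u+y\beta)$; and $\omega$ maximizes $\E_n[a\,yx^T\omega']$ over $|\omega'|\le1$. By separability, $|\omega|=1$. Also $a_i\ge a_j$ whenever $u_i+y_i\beta<u_j+y_j\beta$. So some piecewise linear loss has $a_i\in-\partial\ell(u_i+y_i\beta)$ for all $i$, and $(\omega,\beta)$ is a one-hyperplane rule.

\emph{Convergence.} A copy $\tilde a$ is dominated by $H$ in the convex order. Hence $\|\tilde a\|\le\|H\|$ and $\E\tilde aU^*\ge L(U^*)$. Moreover $L(U^*)=\E HU^*$, since $H$ and $U^*$ are oppositely monotone functions of $Z+Yb$. Lemma \ref{lem:bounds}(ii), the Cauchy--Schwarz inequality and $\E Y\tilde a=0$ give
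\[
L(u+y\beta)\ge\E\tilde aU^*-o(1)\ge\E HU^*-o(1)=\E HZ+\gamma-o(1).
\]
In the other direction, Lemma \ref{lem:bounds}(i) gives
\[
L(u+y\beta)\le\E H(\tilde u+Y\beta)=\E HZ+\gamma\rho\hat\rho+\E HD,\qquad\gamma\hat\rho^2+\|D\|^2\le\gamma+o(1).
\]
Together these imply $\gamma(\hat\rho-\rho)^2+\|D-H\|^2\to0$.

Let $b'$ be a limit point of $\beta$, and put $X=U^*+Y(b'-b)$. The two displays give $L(X)=\E HU^*=\E HX$, so $H$ and $X$ are oppositely ordered. Suppose $s=|b'-b|>0$. Choose $x<x'<x+s$ with $h(x)>h(x')$. The support of $(H,X)$ contains
\[
\big(h(x),\ \rho\mu+x+h(x)+s\big)\quad\text{and}\quad\big(h(x'),\ \rho\mu+x'+h(x')-s\big).
\]
The first point exceeds the second in both coordinates, a contradiction. Hence $b'=b$.\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:two}}
Let $q(x)=-V_C'(x)/C=\min\{1,1/(Cx_+^2)\}$, which is $2\sqrt C$-Lipschitz. The unscaled weight of point $i$ lies in $q(u_i+y_i\beta_0)+[0,\eta]$. On $\Ec_n$, $\|u\|_n$ is bounded by a constant depending only on $\gamma$ and $\mu$. In a class with $y\beta_0\le0$, the weights are at least $\min(1,u_i^{-2})$. So the scaling factors in Lemma \ref{lem:limit} are bounded by a constant $\bar\tau$ that does not depend on $C,\eta,t$.

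Optimality of $\beta_0$ gives $\E_n[y\,q(u+y\beta_0)]=0$. Since $q(\infty)=0$ and $q=1$ on $(-\infty,0]$, this forces $|\beta_0|\le M_C$ for a constant that does not depend on $\eta,t$. The intercept $\beta$ minimizes $\E_n(t-u-y\beta)_+$, so it is bounded for fixed $t$. Pass to a limit along which $\beta_0$ and $\beta$ converge and the scaling factors tend to $\tau\le\bar\tau$. With $U=\rho\mu+Z+H$,
\begin{equation}\label{eq:sand}
\tau q(U+Y\beta_0)\le H\le\tau q(U+Y\beta_0)+\tau\eta .
\end{equation}

\emph{Direction.} In each class $U$ is a 1-Lipschitz function of $Z$. Hence $\Var_yH\le\bar\tau^2(2\sqrt C+\eta)^2$. By \eqref{eq:var} and $0<\rho\le\rho_\md\le1$,
\[
\rho_\md-\rho\le1-\rho^2/\rho_\md^2\le8\bar\tau^2(C+\eta^2)/\gamma .
\]

\emph{Intercept.} The limit $\beta$ minimizes $\E(t-U-Y\beta)_+$. Its one-sided derivatives give
\[
\pi_y\Pr_y(U<t-y\beta)\le\pi_{-y}\Pr_{-y}(U\le t+y\beta),\qquad y=\pm1 .
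\]
Suppose that constants $0\le\underline h\le\overline h$ satisfy $H\le\overline h$ everywhere and $H\ge\underline h$ on $\{U\le t+|\beta|\}$. Taking the class with $y\beta\le0$, we get
\[
\pi_-\Phi(t+|\beta|-\rho\mu-\overline h)\le\pi_+\Phi(t-|\beta|-\rho\mu-\underline h).
\]
Put $x=t-\rho\mu-(\overline h+\underline h)/2\le t$ and $s=|\beta|-(\overline h-\underline h)/2$. If $s>0$ then, because $\phi/\Phi$ is decreasing,
\[
\Lambda\ge\log\frac{\Phi(x+s)}{\Phi(x-s)}\ge\int_{x-s}^x\frac\phi\Phi\ge s\,\frac{\phi(t)}{\Phi(t)} .
\]
In all cases, therefore,
\begin{equation}\label{eq:int}
|\beta|\le(\overline h-\underline h)/2+\Lambda\,\Phi(t)/\phi(t).
\end{equation}
By \eqref{eq:sand} we may always take $\underline h=0$ and $\overline h=2\bar\tau$. This gives the first bound on the bias.

For $t<0$ we have $\Phi(t)/\phi(t)\le1/|t|$. Choose $t_0(C)<0$ so that $t+\bar\tau+\Lambda/|t|+M_C\le0$ for all $t\le t_0(C)$. For such $t$, the first bound shows that $q(U+Y\beta_0)=1$ on $\{U\le t+|\beta|\}$. We may then take $\underline h=\tau$ and $\overline h=\tau(1+\eta)$ in \eqref{eq:int}, which gives the second bound. The theorem follows with $M=\max(\bar\tau,8\bar\tau^2/\gamma)$.\hfill$\square$

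\end{document}
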